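# Spurious Local Maxima in the Finite Difference Computation of the Utility–CVaR Frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng computes the efficient frontier of utility and CVaR with an explicit finite difference scheme and a line search over a threshold, in which the exact value is concave. We show that this concavity is lost on a fixed interval, however fine the mesh $h$. Consider a one-stock Black–Scholes market with positive excess return, a compact constraint interval containing $0$ and a positive number, and a strictly concave $C^2$ utility with polynomially bounded derivative. For small $h$, the upwind scheme for discounted log wealth has a strict local maximum at every node of a fixed interval around the optimal threshold. For log utility with a feasible Merton proportion we also allow an interest rate and an artificial volatility $\epsilon$. The value at the worst local maximum then has error at least of order $\epsilon/\sqrt{\ln(1/\epsilon)}+\min(1,h/\epsilon^2)^2$, and this is sharp for time steps at most $h^3$. The best choice of $\epsilon$ and time step gives exactly the order $(h/\ln(1/h))^{2/5}$.

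**Key words.** CVaR, efficient frontier, finite difference method, line search, artificial viscosity, lower bound.

**AMS subject classifications.** 49L20, 65M06, 91G60

## 1 Introduction

The formula of Rockafellar and Uryasev (2002) splits a dynamic CVaR problem into a standard control problem with a threshold parameter and a scalar optimization over that threshold. Zheng (2009) uses it for the efficient frontier of utility and CVaR under convex constraints. He observes that the outer problem is concave, and solves it by line search on top of an explicit finite difference scheme. Bäuerle and Ott (2011) use the same splitting for Markov decision processes, and Bian, Miao and Zheng (2011) prove smoothness of the inner value under cone constraints.

Miller and Yang (2017) justify gradient descent for the outer problem after smoothing the payoff and adding independent noise. Their error bound is linear in these two perturbations and refers to exact PDE solutions. Hu, Pesenti and Shi (2026) analyze golden section search with a control solver as an oracle. Dang and Zhou (2026) prove convergence of a monotone scheme when the outer maximum is taken over a grid of thresholds. We know of no work that locates the local maxima of the discretized outer function in this problem.

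It is familiar from option pricing that the error of a scheme depends on the position of a kink relative to the grid, see Pooley, Vetzal and Forsyth (2003). One might expect any resulting false maxima to approach the true one as the mesh is refined. We prove that they do not. The cause is an atom of the optimal loss at its VaR. Such atoms are visible in the complete market solutions of Li and Xu (2013) and Wei and Xu (2021), and are suggested by the flat piece in Zheng's formula (9). We show that the atom is present under compact constraints, that the confidence level lies strictly inside it, and that the scheme for discounted log wealth asymptotically puts all of it on one node. This produces strict local maxima at all nodes of a fixed interval (Theorem 1). With Zheng's data and CVaR weight at least $1$, they fill the VaR range $[0,0.28]$, although the efficient portfolio has CVaR below $10^{-7}$.

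We then ask how much artificial viscosity can repair. For log utility with a feasible Merton proportion, the best accuracy guaranteed at a local maximum has exact order $(h/\ln(1/h))^{2/5}$ (Theorem 2). Both results concern methods that may stop at a local maximum, applied with the unsmoothed payoff. They do not affect global search.

Section 2 describes the model and the scheme. Section 3 proves Theorem 1. Section 4 proves Theorem 2 and treats Zheng's example. Section 5 collects three standard estimates.

## 2 Model

The discounted wealth satisfies
$$dX(t)=\pi(t)X(t)(\alpha\,dt+\sigma\,dW(t)),\qquad X(0)=1,$$
where $\alpha,\sigma>0$. The control $\pi$ is progressively measurable with values in a compact interval $K$ that contains $0$ and a positive number. We omit consumption, which only lowers $X(T)$. The utility $g$ is $C^2$, strictly increasing and strictly concave on $(0,\infty)$, and $g'(x)\le C(1+x^{-C})$. This covers log and power utilities and every $C^2$ utility satisfying Zheng's condition (8). The letters $c,C$ denote positive constants independent of the discretization.

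Fix $\lambda>0$ and $\beta\in(0,1)$, and put $\Lambda=\lambda/(1-\beta)$. The utility loss is $Z=g(1)-g(X(T))$. Since $Z$ will have an atom, we define CVaR by the formula $\min_y[y+E(Z-y)^+/(1-\beta)]$. The maximum of $Eg(X(T))-\lambda\,\mathrm{CVaR}$ is then $u^*=\max_y u(y)$, where
$$u(y)=\sup_\pi E[g(X(T))-\Lambda(Z-y)^+]-\lambda y. \tag{1}$$

The admissible amounts $\pi X$ form a closed bounded convex set in $L^2$, and $X(T)$ is a continuous affine function of them. So the terminal wealths form a closed convex set in $L^2$, and all their positive and negative moments are bounded. By strict concavity, every maximizing sequence in (1) is Cauchy in probability and converges to a unique optimal terminal wealth. Call its loss $Z_y$, and put
$$q^-(y)=P(Z_y>y),\qquad q^+(y)=P(Z_y\ge y).$$
The function $u$ is concave and tends to $-\infty$ as $|y|\to\infty$. Any maximizer $y^*$ is a $\beta$-quantile of $Z_{y^*}$. Thus $q^-(y^*)\le1-\beta\le q^+(y^*)$, and $y^*$ lies in the open interval $\mathcal Y=\{g(1)-g(e^k):k\in\mathbb R\}$.

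For $y=g(1)-g(e^k)$ define
$$U_k(z)=g(e^z)-\Lambda(g(e^k)-g(e^z))^+ .$$
Let $V(\tau,z;k)$ be the maximum of $EU_k(\ln X(\tau))$ given $X(0)=e^z$, and let $\mu_{\tau,z}$ be the law of the optimal $\ln X(\tau)$. Then $u(y)=V(T,0;k)-\lambda y$.

We use the explicit upwind scheme of Fleming and Soner (2006), Chapter IX, on the grid $h\mathbb Z$ with time step $\Delta=T/N$. It has parameters $r\ge0$ and $\epsilon\in[0,1/2]$, both zero until Section 4. Put
$$f(\pi)=r+\alpha\pi-\tfrac12\sigma^2\pi^2,\qquad p^\pm(\pi)=\frac{\Delta}{h^2}\Big(\frac{\sigma^2\pi^2+\epsilon^2}{2}+hf^\pm(\pi)\Big).$$
We always impose the stability condition
$$p^\pm(\pi)\le 1/4\quad\text{for all }\pi\in K, \tag{2}$$
so $\Delta\le Ch^2$. The scheme is
$$V^0=U_k,\qquad V^{n+1}=\max_{\pi\in K}S^\pi V^n, \tag{3}$$
where $S^\pi\phi(z)=p^+\phi(z+h)+p^-\phi(z-h)+(1-p^+-p^-)\phi(z)$. The line search is applied to
$$u_h(y)=V^N(0)-\lambda y .$$
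We call $y$ a *node* if $k\in h\mathbb Z$.

An *optimal policy* is a choice of maximizers $\pi^n(z)$ in (3). Write $S_n\phi(z)=S^{\pi^n(z)}\phi(z)$. The policy drives a Markov chain $J_N,J_{N-1},\dots,J_0$, indexed by the number of remaining steps. The step from $J_{n+1}$ uses the control $\pi^n(J_{n+1})$. Martingales and stopping times refer to this order of time, and $P^n_z,E^n_z$ refer to the start $J_n=z$. Under any control, each exponential moment of $\max_j|J_j-z|$ is bounded uniformly in $h$.

Define the differences
$$a^n(z)=\frac{V^n(z+h)-V^n(z)}h,\qquad b^n(z)=a^n(z-h),\qquad D^n=\frac{V^{n+1}-V^n}{\Delta}.$$
With $\pi=\pi^n(z)$,
$$D^n=\frac{\sigma^2\pi^2+\epsilon^2}{2h}(a^n-b^n)+f^+(\pi)a^n-f^-(\pi)b^n. \tag{4}$$
Using a maximizer at one point as a competitor at a neighbouring point in space or time gives
$$a^{n+1}\ge S_na^n,\qquad b^{n+1}\le S_nb^n, \tag{5}$$
$$S_nD^n\le D^{n+1}\le S_{n+1}D^n. \tag{6}$$
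The slopes satisfy a monotone conservative scheme in the sense of Crandall and Majda (1980). Indeed, with $Q(a,b)=\max_\pi(p^+a-p^-b)$,
$$a^{n+1}(z)=a^n(z)+Q(a^n(z+h),a^n(z))-Q(a^n(z),a^n(z-h)). \tag{7}$$
By (2) this map preserves order. It is also positively homogeneous and commutes with shifts. Hence any inequality $a^0\le Mb^0$ with $M>0$ persists for all $n$. Concavity of $U_k(\ln x)$ in $x$ gives $a^n\le e^hb^n$, and (5) gives $0\le a^n(z)\le Ce^{C|z|}$.

Between consecutive nodes $u_h$ is a maximum of affine functions, so it is *convex* there. Its one-sided derivatives are
$$u_h'(y+)=\Lambda P(J_0<k)-\lambda,\qquad u_h'(y-)=\Lambda P(J_0\le k)-\lambda, \tag{8}$$
each for some optimal policy. To see this, take optimal policies for $y_i\downarrow y$ and pass to a convergent subsequence, whose limit is optimal for $y$. The difference quotient lies between the values of $\Lambda P(J_0<k)-\lambda$ under the limit policy and under the $i$th policy. The left derivative is treated in the same way.

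## 3 Existence of Spurious Local Maxima

In this section $r=\epsilon=0$. The law of $J_0$ converges weakly to the optimal law (Lemma 8). This does not determine the limits in (8), since an atom could be spread over many nodes. The next two lemmas exclude that. The first says that the control can be small only if the chain is likely to end exactly at the kink.

**Lemma 1** *For each $R$ there is $c>0$ such that, for small $h$, all grid points $k,z\in[-R,R]$, all $n<N$ and every optimal policy,*
$$|\pi^n(z)|\ge c\,P^{n+1}_z(J_0\ne k,\ |J_0|\le R).$$

*Proof.* Since $0\in K$, we have $D^0\ge0$. Let $A$ be the set of grid points in $[-R,R]$ other than $k$. On the stencil of a point of $A$, the function $U_k$ is $C^2$, with derivative at least $c$ and bounded second derivative. So $(S^\pi U_k-U_k)/\Delta\ge c\pi-C\pi^2$ there for small $\pi>0$, and $D^0\ge c$ on $A$.

By (4) and the bounds on the slopes, $D^n(z)\le C|\pi^n(z)|$. Iterating the left inequality in (6) gives
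$$C|\pi^n(z)|\ge D^n(z)\ge E^n_zD^0(J_0)\ge cP^n_z(J_0\in A).$$
Finally, $P^{n+1}_z(J_0\in A)\le P^n_z(J_0\in A)+p^++p^-$, and $p^\pm\le C|\pi^n(z)|$. $\square$

**Lemma 2** *For each $R$ there is a function $\omega$ with $\omega(0+)=0$ and the following property. Let $h\to0$ and $n\Delta\to\tau\in(0,T]$, and let $z_h\to z$ and $k_h\to k$ be grid points in $[-R,R]$. For any optimal policies with threshold $k_h$,*
$$\limsup P^n_{z_h}(0<|J_0-k_h|\le\rho\sqrt\tau)\le\omega(\rho),\qquad0<\rho<1.$$
*Consequently $\mu_{\tau,z}(0<|\cdot-k|<\rho\sqrt\tau)\le\omega(\rho)$, and*
$$P^n_{z_h}(J_0<k_h)\to\mu_{\tau,z}((-\infty,k)),\qquad P^n_{z_h}(J_0=k_h)\to\mu_{\tau,z}(\{k\}).$$

*Proof.* Let $A$ be the event in the first display, and consider the martingale $M_j=P(A\mid J_j)$. Fix $\eta>0$. Stopping when $M_j$ first falls below $\eta$ gives $P(A,\min_jM_j<\eta)\le\eta$. Choose $R'\ge R+\sqrt T$ such that $P(\max_j|J_j|>R')\le\eta$.

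On the rest of $A$, Lemma 1 with $R'$ shows that every control used has modulus at least $c(R')\eta$. Lemma 9 therefore bounds the upper limit by $2\eta+C\rho^\gamma$, where $\gamma>0$ depends on $\eta$ and $R$ but not on $\tau$. Let $\omega(\rho)$ be the infimum of these bounds over $\eta$. The remaining claims follow from Lemma 8 and the portmanteau theorem. $\square$

We next show that the confidence level lies strictly inside the atom.

**Lemma 3** *Every maximizer $y^*$ of $u$ satisfies $q^-(y^*)<1-\beta<q^+(y^*)$.*

*Proof.* Let $k$ correspond to $y^*$, and put $w=e^k$ and $G(x)=U_k(\ln x)$. Suppose one inequality is an equality. If $q^+(y^*)=1-\beta$, put $\iota=1$ and $L=(-\infty,k]$. Otherwise put $\iota=-1$ and $L=(-\infty,k)$. In both cases $\mu_{T,0}(L)=1-\beta$, and $\mu_{T,0}$ charges $\{\iota(z-k)>0\}$. We show that moving $w$ to $w+\iota e$, for small $e>0$, increases $u$.

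*Step 1: a start near the kink.* Let $X$ be optimal for a short horizon $\tau$ and an initial wealth $x=e^z$ near $w$. We have $EG(X)\ge G(x)$, $EX\le x+C\tau$, and
$$G(X)\le G(w)+(1+\tfrac\Lambda2)g'(w)(X-w)-\tfrac\Lambda2g'(w)|X-w|.$$
Hence $E|X-w|\le C(|x-w|+\tau)$. If $|z-k|\le\xi\sqrt\tau$, it follows that
$$P(|\ln X-k|\ge\rho\sqrt\tau)\le C(\xi+\sqrt\tau)/\rho.$$
Choose $\rho$ with $\omega(\rho)\le1/4$, and then $\xi>0$ small. By Lemma 2, for all small $\tau$,
$$P(X=w)\ge1/2\quad\text{whenever }|z-k|\le\xi\sqrt\tau. \tag{9}$$

*Step 2: moving the threshold.* Keeping $X$ unchanged shows, for every $z$, that
$$\liminf_{e\downarrow0}\frac{V(\tau,z;\ln(w+\iota e))-V(\tau,z;k)}e\ge-\iota\Lambda g'(w)\mu_{\tau,z}(L). \tag{10}$$
For small $\tau$ the inequality is strict on
$$\Sigma=\{z:\ \xi\sqrt\tau/2\le\iota(z-k)\le\xi\sqrt\tau\}.$$
To see this, use $X_e=X+e(x-X)/|x-w|$, a mixture of $X$ and the bank account. It satisfies
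$$X_e-(w+\iota e)=(1-e/|x-w|)(X-w).$$
The derivative of its objective at $e=0$ is therefore the right side of (10) plus $E[G'(X)(x-X)]/|x-w|$. Here $G'(w)$ means the one-sided derivative on the side opposite to $x$. Concavity and (9) give
$$E[G'(X)(x-X)]\ge E[(G'(X)-G'(x))(x-X)]-C\tau\ge\tfrac12\Lambda g'(w)|x-w|-C\tau>0 .$$

*Step 3: the optimal chain reaches $\Sigma$.* Fix a small $\tau$. Let $h\to0$ and $n\Delta\to\tau$, take grid points $k_h\to k$, and run an optimal chain from $J_N=0$. Let $\nu$ be a subsequential limit of the laws of $J_n$. We claim that $\nu(\Sigma)>0$.

By Lemma 8 and Chebyshev's inequality, there is a compact interval $F\subset\{\iota(z-k)>0\}$, the same for all small $\tau$, with $\liminf P(J_{2n}\in F)>0$. Given $J_{2n}\in F$, let $\ell(t)$ move linearly from $J_{2n}$ to the midpoint of $\Sigma$ in time $n\Delta$. Consider the tube of radius $\rho_0=\xi\sqrt\tau/4$ around $\ell$.

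From any point of the tube, $\iota(J_0-k_h)$ has mean at least $\xi\sqrt\tau/2-C\tau-o(1)\ge\rho_0$ and bounded second moment. Thus $P(J_0\ne k_h,|J_0|\le R)\ge c$ for some $R$, and Lemma 1 gives $|\pi|\ge c$ in the tube. These constants may depend on $\tau$. Put
$$q=(1-(z-\ell(t))^2/\rho_0^2)^+,\qquad \psi=e^{Mt}q^4.$$
The function $\psi$ is $C^3$ and vanishes outside the tube. For the controls used and $M$ large,
$$\psi_t+f\psi_z+\tfrac12\sigma^2\pi^2\psi_{zz}\ge e^{Mt}\big(Mq^4+cq^2(1-q)-Cq^3\big)\ge0 .$$
Taylor expansion along the chain gives $E[\psi(n\Delta,J_n)\mid J_{2n}]\ge1-o(1)$, which proves the claim.

Dynamic programming for the chain and Lemma 8 now give
$$V(T,0;k')\ge\int V(\tau,z;k')\,\nu(dz)$$
for all $k'$, with equality at $k'=k$. They also give $\mu_{T,0}=\int\mu_{\tau,z}\,\nu(dz)$. The quotients in (10) are bounded, so Fatou's lemma applies. Since $\nu(\Sigma)>0$, the lower right derivative of $e\mapsto u(g(1)-g(w+\iota e))$ at $0$ is strictly greater than
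$$\iota g'(w)(\lambda-\Lambda(1-\beta))=0.$$
This contradicts the optimality of $y^*$. $\square$

These lemmas give the first main result.

**Theorem 1** *Under the assumptions of Section 2, let $r=\epsilon=0$ and*
$$I=\{y\in\mathcal Y:\ q^-(y)<1-\beta<q^+(y)\}.$$

*(a) The set $I$ is open and contains every maximizer of $u$.*

*(b) If $F\subset I$ is compact, then for small $h$ every node $y\in F$ satisfies $u_h'(y-)\ge c$ and $u_h'(y+)\le-c$. In particular, $u_h$ has at least $c/h$ strict local maxima with value below $u^*-c$.*

*(c) If local maxima $y_h$ of $u_h$ converge to $y\in\mathcal Y$, then $q^-(y)\le1-\beta\le q^+(y)$.*

*Proof.* By (8) and Lemma 2, for every sequence $h\to0$ and nodes $y_h\to y\in\mathcal Y$,
$$u_h'(y_h+)\to\Lambda q^-(y)-\lambda,\qquad u_h'(y_h-)\to\Lambda q^+(y)-\lambda .$$
As this holds for all such sequences, the limits are continuous and the convergence is locally uniform. Lemma 3 now gives (a), and the first part of (b) follows.

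The maximizers of $u$ form a compact subset of the open set $I$. So $I$ contains a compact interval of positive length on which $u<u^*$. That interval contains at least $c/h$ nodes, and $u_h\to u$ uniformly on it. This proves the rest of (b).

For (c), convexity between nodes gives equal or consecutive nodes $y'\le y_h\le y''$ with
$$u_h'(y'+)\le0\le u_h'(y''-). \tag{11}$$
Let $h\to0$. $\square$

**Remark.** Each $y\in I$ is the unique $\beta$-quantile of $Z_y$. So alternating maximization over the strategy and the threshold stops at every point of $I$, even without discretization.

## 4 Numerical Solutions with Artificial Viscosity

From now on $g(x)=\ln x$ and $\alpha/\sigma^2\in K$. We fix $r\ge0$, which includes the undiscounted log wealth used in Zheng's example. We also allow $\epsilon\in[0,1/2]$, which adds $\epsilon$ times an independent Brownian motion $B$ to log wealth.

By translation invariance we may put the kink at $k=0$ and move the initial point. Thus
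$$u_h(y)=V^N(y-rT)-(1+\lambda)y,\qquad u(y)=v(T,y)-(1+\lambda)y,$$
where $v=V(\cdot,\cdot\,;0)$ and (3) is run on the grid through $y-rT$. The nodes are the points of $rT+h\mathbb Z$, and (8) remains valid.

We recall the explicit solution, see Wei and Xu (2021). Put $\theta=\alpha/\sigma$, $H(t)=e^{-\theta W(t)-\theta^2t/2}$ and $Y(t)=e^sH(t)$. Let $\chi$ be the projection onto $[1,1+\Lambda]$, and let $\Xi(s)=E\chi(Y(\tau))$. The unconstrained optimal wealth for horizon $\tau$ is $\chi(Y(\tau))/Y(\tau)$, and
$$z=\ln\Xi-s,\qquad v_z=\Xi,\qquad v_{zz}=-\frac{\Xi\,\Xi'}{\Xi-\Xi'},\qquad \pi=\frac\alpha{\sigma^2}\Big(1-\frac{\Xi'}\Xi\Big). \tag{12}$$
Here $\Xi'>0$ and $\Xi-\Xi'\ge P(Y(\tau)\notin[1,1+\Lambda])\ge ce^{-C/\tau}$. So $\pi\in K$, and this is also the constrained solution. Moreover $0<-v_{zz}\le Ce^{C/\tau}$. In particular $u$ has a unique maximizer $y^*$, and
$$c\min(|y-y^*|,|y-y^*|^2)\le u^*-u(y)\le C|y-y^*|^2. \tag{13}$$

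The accuracy guaranteed by stopping at a local maximum is
$$\mathcal E(h,\epsilon,\Delta)=\sup\{|u^*-u_h(y)|:\ y\text{ is a local maximum of }u_h\}.$$
Put $\tilde\epsilon=\epsilon/\sqrt{\ln(1/\epsilon)}$ and $\kappa=\min(1,h/\epsilon^2)$, with $\tilde\epsilon=0$ and $\kappa=1$ if $\epsilon=0$.

**Theorem 2** *Let $g=\ln$, $\alpha/\sigma^2\in K$ and $r\ge0$. For small $h$, all $\epsilon\in[0,1/2]$ and all $\Delta$ satisfying (2),*
$$\mathcal E(h,\epsilon,\Delta)\ge c(\tilde\epsilon+\kappa^2).$$
*If also $\Delta\le h^3$, then $\mathcal E(h,\epsilon,\Delta)\le C(\tilde\epsilon+\kappa^2)$. Consequently*
$$c\Big(\frac h{\ln(1/h)}\Big)^{2/5}\le\inf_{\epsilon,\Delta}\mathcal E(h,\epsilon,\Delta)\le C\Big(\frac h{\ln(1/h)}\Big)^{2/5}.$$

The proof needs three lemmas. The first measures the bias caused by the noise. We use throughout that $1\le a^n\le b^n\le1+\Lambda$, by (5) and (7).

**Lemma 4** *We have $u-C(\tilde\epsilon+\sqrt h)\le u_h\le u+C\sqrt h$ on $\mathbb R$, and $\max u_h\le u^*-c\tilde\epsilon+C\sqrt h$.*

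*Proof.* Let $v^\epsilon$ be the analogue of $v$ with $X$ replaced by $\tilde X=Xe^{\epsilon B}$ and controls adapted to $(W,B)$. Since $V^n$ is concave on the grid, it decreases as $\epsilon$ increases. By Lemma 7 the same holds for $v^\epsilon$. In view of that lemma and (13), it suffices to prove, for horizon $T$ and small $\epsilon$, that $v-v^\epsilon\le C\tilde\epsilon$ everywhere and $v-v^\epsilon\ge c\tilde\epsilon$ on compact sets.

For the first bound take $\tau=C_1/\ln(1/\epsilon)$, with $C_1$ so large that $|v_{zz}|\le C\epsilon^{-1/2}$ for horizons in $[\tau,T]$. Use the feedback (12) until time $T-\tau$. By Itô's formula the noise costs at most $C\epsilon^{3/2}$ up to then. It costs at most $C\epsilon\sqrt\tau$ afterwards, because $U_0$ is Lipschitz.

For the second bound let $G(x)=U_0(\ln x)$, $\tilde G(\zeta)=\sup_x[G(x)-x\zeta]$ and $F=[1+\Lambda/4,1+3\Lambda/4]$. Then
$$G(x)\le\tilde G(\zeta)+x\zeta-\tfrac\Lambda4|x-1|1_F(\zeta).$$
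Choose $s$ by (12). We have $v(T,z)=E\tilde G(Y(T))+e^{s+z}$, and $E[Y(T)\tilde X(T)]=e^{s+z+\epsilon^2T/2}$ under any control. Hence
$$v(T,z)-EG(\tilde X(T))\ge cE[|\tilde X(T)-1|;\,Y(T)\in F]-C\epsilon^2. \tag{14}$$

Let $t=T-\tau$, where now $\tau=c_1/\ln(1/\epsilon)$. Let $\tilde E_t$ denote conditional expectation under $H(T)\cdot P$. Under this measure $X$ is a martingale orthogonal to the Brownian motion $B$, so
$$\tilde E_t[(\tilde X(T)-1)\operatorname{sgn}(B(T)-B(t))]\ge c\epsilon\sqrt\tau\,\tilde X(t),\qquad \tilde E_t[1-\tilde X(T)]=1-\tilde X(t)e^{\epsilon^2\tau/2}.$$
Using the first relation if $\tilde X(t)\ge1/2$ and the second otherwise, we get $\tilde E_t|\tilde X(T)-1|\ge c\epsilon\sqrt\tau$.

The event $A=\{1+\Lambda/3\le Y(t)\le1+2\Lambda/3\}$ has probability at least $c$. Therefore
$$E[Y(T)|\tilde X(T)-1|;A]\ge c\epsilon\sqrt\tau.$$
For small $c_1$ we have $P(A,Y(T)\notin F)\le Ce^{-c/\tau}\le C\epsilon^4$. By the Cauchy–Schwarz inequality this event contributes at most $C\epsilon^2$. So the right side of (14) is at least $c\tilde\epsilon$. $\square$

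On the grid $h\mathbb Z$ define
$$\Gamma^n_+(z)=a^n(z)-E^n_za^0(J_0),\qquad \Gamma^n_-(z)=E^n_zb^0(J_0)-b^n(z).$$
By (5), $\Gamma^n_\pm(J_n)$ are nonnegative supermartingales. Put $d^n=b^n-a^n$. Since $a^0=1+\Lambda1_{\{z<0\}}$ and $b^0=1+\Lambda1_{\{z\le0\}}$,
$$\Gamma^n(z):=\Gamma^n_+(z)+\Gamma^n_-(z)=\Lambda P^n_z(J_0=0)-d^n(z). \tag{15}$$
Let $\bar u$ be the linear interpolation of $u_h$ at the nodes. It is concave, and at a node $y=z+rT$ formula (8) reads
$$u_h'(y+)=\bar u'(y+)-\Gamma^N_+(z),\qquad u_h'(y-)=\bar u'(y-)+\Gamma^N_-(z). \tag{16}$$

If the noise spread the atom evenly over a width $\epsilon$, these gaps would be of order $h/\epsilon$. The next lemma shows that they are much larger. Put $m=\lfloor N/2\rfloor$.

**Lemma 5** *(a) For each $R$ there is $c>0$ such that $\Gamma^m(z)\ge c\kappa$ for $|z|\le R$ and small $h,\epsilon$.*

*(b) If $\Delta\le h^3$, then $\Gamma^N\le C\kappa$ on the whole grid.*

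*Proof.* For $a\le b$ we have $f^+a-f^-b\le fa$, with equality if $f\ge0$. Maximizing the resulting quadratic in (4) gives
$$\pi^n=\frac\alpha{\sigma^2}\,\frac{a^n}{a^n+d^n/h},\qquad D^n=ra^n+\frac\alpha2\pi^na^n-\frac{\epsilon^2}{2h}d^n, \tag{17}$$
since $f>0$ at this maximizer. For $n=0$ and $z\ne0$, the middle term is at least $\theta^2/2$.

(a) By (6), $D^n(z)\ge E^n_zD^0(J_0)$. Substituting (17) gives
$$\frac C\kappa\Gamma^n(z)\ge r\Gamma^n_+(z)+\frac{\epsilon^2}{2h}\Gamma^n(z)\ge\frac{\theta^2}2P^n_z(J_0\ne0)-C\pi^n(z). \tag{18}$$
Suppose that $\Gamma^m(z_h)/\kappa\to0$ along a sequence with $h,\epsilon\to0$ and $z_h$ convergent. Start the chain at $J_m=z_h$. The concave functions $V^m$ converge to a differentiable limit, so $d^m(z_h)\to0$. Then (15) gives $P(J_0=0)\to0$.

By Lemma 8 and the explicit solution, the limit law of $J_0$ has an atom of some mass $p_0>0$ at $0$. Fix $\eta>0$. Letting $\rho\to0$ in Lemma 9 shows that, with probability at least $p_0-o(1)$, the chain uses a control below $\eta$. At the first such step it stays in place with probability at least $1/2$. So the event
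$$A=\{\pi^n(J_n)<\eta\text{ for some }n\le m\}$$
has probability at least $p_0/2-o(1)$. Stop the supermartingale $\Gamma^n(J_n)$ at the first such state and apply (18):
$$\frac C\kappa\Gamma^m(z_h)\ge\frac{\theta^2}2\big(P(A)-P(J_0=0)\big)-C\eta .$$
For small $\eta$ this is a contradiction.

(b) The right inequality in (6) gives $D^{N-1}(z)\le E^N_zD^0(J_1)$. For $\epsilon>0$, (17) then yields
$$\Lambda P^N_z(J_1=0)-d^{N-1}(z)\le Ch/\epsilon^2 .$$
As $p^\pm\le Ch$, replacing $J_1$ by $J_0$ and $d^{N-1}$ by $d^N$ changes the left side by at most $Ch$. Now use (15), which also gives $\Gamma^N\le\Lambda$. $\square$

To use (16) we need the gap to lie on the same side at all nodes near $y^*$.

**Lemma 6** *There are $\eta,c>0$ such that, for small $h$ and $\epsilon$, one of the two functions $\Gamma^N_+,\Gamma^N_-$ is at least $c\kappa$ at every grid point within $\eta$ of $y^*-rT$.*

*Proof.* We use the classical coupling argument for one-dimensional chains. Run independent optimal chains $J,J'$ from two such points $z<z'$. Let $A$ be the event that $J_n<J'_n$ for $m\le n\le N$.

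For $0\le\psi\le1$ put $\psi_n(x)=E^n_x\psi(J_m)$. The process $|\psi_n(J'_n)-\psi_n(J_n)|$, set to zero once the strict order fails, is a submartingale. Indeed, a meeting contributes zero to the expected signed difference. The order can be reversed only by an exchange of adjacent sites, which has probability at most $1/16$. Its contribution is cancelled by part of the event that both chains stay, which has probability at least $1/4$. So the laws of $J_m$ and $J'_m$ differ by at most $P(A)$ on every set.

The increment of $J'-J$ has mean at most $C\Delta(\pi+\pi')$ and second moment at least $c\Delta(\pi+\pi')^2$. Put $\phi=(J'-J+\eta)^{1/2}$. For $h\le\eta/4$, while the order holds, the mean increment of $\phi$ is at most
$$C\Delta(\pi+\pi')\phi^{-1}-c\Delta(\pi+\pi')^2\phi^{-3}\le C\Delta\phi .$$
Hence, with $C$ independent of $\eta$,
$$P(A)\le P(|J'_m-J_m|\le\rho)+C\sqrt{\eta/\rho}.$$

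Apply Lemma 8 with terminal data $V^m$. Every limit law of $J_m$ is that of the optimal log wealth at time $T/2$, up to a shift. By (12) this is a strictly monotone function of $W(T/2)$, so it has no atoms. By independence and compactness we can choose $\rho$, and then $\eta$, so that $P(A)\le1/8$ for small $h,\epsilon$.

Choose $R$ with $P(|J_m|>R)\le1/4$. By Lemma 5(a), from one fixed starting point $J_m$ lies in one of the two sets $\{\Gamma^m_\pm\ge c\kappa\}$ with probability at least $3/8$. It lies in the same set with probability at least $1/4$ from all the other starting points. The supermartingale property completes the proof. $\square$

*Proof of Theorem 2.* The minimum of $\tilde\epsilon+\kappa^2$ over $\epsilon$ has order $(h/\ln(1/h))^{2/5}$. This order is attained at $\epsilon=h^{2/5}(\ln(1/h))^{1/10}$, and it dominates $\sqrt h$. So it suffices to prove the first two assertions. Put $e=\tilde\epsilon+\sqrt h$. By Lemma 4, both $u_h$ and $\bar u$ are within $Ce$ of $u$.

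*Lower bound.* Let $M$ be a large constant. If $\kappa^2\le Me$, then $\sqrt h=o(\tilde\epsilon)$, and Lemma 4 shows that even the global maximum has error at least $c(\tilde\epsilon+\kappa^2)$.

If $\kappa^2>Me$, then $\epsilon\to0$ with $h$, so Lemma 6 applies. Suppose it gives $\Gamma^N_-\ge c_1\kappa$; the other case is symmetric. Put $t=c_2\kappa$ with $c_2<c_1$ small, and let $y_1$ be a node that maximizes $\bar u(y)+ty$. By (13),
$$t(y_1-y^*)\ge u^*-u(y_1)+ct^2-Ce .$$
Choose $c_2$ small and then $M$ large. Using (13) again, we obtain
$$ct\le y_1-y^*\le Ct\le\eta .$$
Since $\bar u'(y_1+)\le-t\le\bar u'(y_1-)$, (16) shows that $y_1$ is a strict local maximum of $u_h$. Its error is at least $ct^2-C\sqrt h\ge c\kappa^2$.

*Upper bound.* Let $y$ be a local maximum. By (11), (16) and Lemma 5(b), the concave function $\bar u$ has a supergradient of modulus at most $C\kappa$ at $y$. Hence
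$$u^*-u(y)\le Ce+C\kappa|y-y^*|.$$
By (8), (11) and the moment bounds, $y$ lies in a fixed bounded set. So (13) gives $u^*-u(y)\le C(e+\kappa^2)$, and Lemma 4 finishes the proof. $\square$

With $\epsilon=0$, Theorem 2 shows that the error stays bounded away from zero for every $r\ge0$. In contrast, the global maximum then has error $O(\sqrt h)$ by Lemma 4. So does a search restricted to the nodes, where $u_h$ agrees with the concave function $\bar u$.

We finish with Zheng's data: excess return $\alpha=0.05$, $\sigma=0.4$, $T=1$, $K=[0,1]$ and $\beta=0.99$ or $0.999$. Let $\lambda\ge1$, so that $\Lambda\ge100$. Write $H=H(1)$ and let $q$ be its $\beta$-quantile. Then $\ln q$ is the VaR of the Merton portfolio, about $0.283$ or $0.378$.

We have $q^+(y)=P(e^sH\ge1)$ and $q^-(y)=P(e^sH>1+\Lambda)$, where $y=\ln\Xi(s)-s$. Thus $I=(y_-,y_+)$ with
$$e^{y_-}=E\min\Big(\max\Big(H,\frac q{1+\Lambda}\Big),q\Big),\qquad e^{y_+}=E\min\big(\max(H,q),(1+\Lambda)q\big).$$
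Clearly $y_+>\ln q$. Also $y_-<0$, because $q<1.5$ and, with $\Phi$ the normal distribution function,
$$E(0.015-H)^+\le\Phi(-33)<\tfrac12\Phi(-6)\le E(H-1.5)^+ .$$
Hence, for the discounted scheme with $\epsilon=0$ and small $h$, every node $y\in[0,0.28]$ is a strict local maximum. The policy computed there has VaR equal to $y$ and CVaR at least $y$.

At the true optimum $\Xi(s)=1+\lambda\ge2$, which forces $e^s>1.9$. Comparison with the bank account gives
$$\lambda\,\mathrm{CVaR}\le E\ln X(1)\le E\big(-\ln(1.9H)\big)^+<10^{-7}.$$
The spurious maxima therefore range from essentially no risk to nearly the VaR of an investor who ignores CVaR, whether $\lambda=1$ or $\lambda=100$. Zheng's Table 1 reports CVaR $0.05$ at $\lambda=1$, which is not the optimum. We do not know whether the present mechanism caused that entry.

## 5 Appendix: Controlled Markov Chains

The following estimates are standard in kind, and we include proofs of the forms used above. Put $\mathcal L^\pi=f(\pi)\partial_z+\frac12(\sigma^2\pi^2+\epsilon^2)\partial_z^2$. Let $\mathcal V^\epsilon[\phi](\tau,z)$ be the value of the continuous control problem with generators $\mathcal L^\pi$ and terminal reward $\phi$. The first lemma uses the method of Krylov (1997), see also Barles and Jakobsen (2002).

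**Lemma 7** *If $V^0=\phi$ has Lipschitz constant $L$, then $|V^n(z)-\mathcal V^\epsilon[\phi](n\Delta,z)|\le CL\sqrt h$, uniformly in $z$, $n\le N$ and $\epsilon$.*

*Proof.* Run the scheme for all real $z$, and extend it to be constant on each time step. Both value functions are $L$-Lipschitz in $z$ and change by at most $CL\sqrt{t+\Delta}$ over a time $t$. Mollify them at scale $\rho=\sqrt h$ in space and $\rho^2$ in time. This changes them by at most $CL\rho$, and bounds their derivatives $\partial_\tau^i\partial_z^j$, for $i+j\ge1$, by $CL\rho^{1-2i-j}$. The consistency error on the mollified functions is at most
$$CL\big((\Delta+h^2)\rho^{-3}+h\rho^{-1}\big)\le CL\sqrt h.$$
The coefficients do not depend on $(\tau,z)$, so mollification preserves the linear supersolution inequality for each $\pi$. Each mollified function is thus a supersolution of the other equation, up to $CL\sqrt h$. Induction on $n$ gives one inequality and Itô's formula gives the other. $\square$

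**Lemma 8** *Let $h,\epsilon\to0$, $n\Delta\to\tau$ and $z_h\to z$. Suppose the terminal data $\phi_h$ satisfy $|\phi_h(z)|\le Ce^{C|z|}$ and converge locally uniformly to a continuous $\phi$. Then $V^n(z_h)\to\mathcal V^0[\phi](\tau,z)$. If $\phi(\ln x)$ is strictly concave in $x$, then under any optimal policies $J_0$ converges in law to the optimal terminal state.*

*Proof.* For Lipschitz data, the first claim follows from Lemma 7 and $|\mathcal V^\epsilon-\mathcal V^0|\le CL\epsilon$. The exponential moment bounds extend it to the stated data.

For the second claim let $\psi$ be bounded and continuous, and let $t\ne0$. The discrete value for $\phi_h+t\psi$ is at least $V^n(z_h)+tE\psi(J_0)$. If $\zeta_t$ is a $t^2$-optimal terminal state for $\phi+t\psi$, then
$$\limsup tE\psi(J_0)\le\mathcal V^0[\phi+t\psi]-\mathcal V^0[\phi]\le tE\psi(\zeta_t)+t^2 .$$
As $t\to0$ the states $\zeta_t$ are maximizing for $\phi$, so they converge in probability to the optimum, as in Section 2. Divide by $|t|$ and let $t\to0$ from both sides. $\square$

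For estimates of the next type, see Gurel-Gurevich, Peres and Zeitouni (2014) and Armstrong and Zeitouni (2016).

**Lemma 9** *For each $\eta>0$ there is $\gamma>0$ such that, if $h\to0$, $n\Delta\to\tau\in(0,T]$ and $0<\rho<1$, then*
$$\limsup P^n_z\big(|J_0-k|\le\rho\sqrt\tau,\ \text{all controls used satisfy }|\pi|\ge\eta\big)\le C\rho^\gamma .$$
*This is uniform in $z,k,\epsilon$ and the policy, and $C,\gamma$ do not depend on $\tau$.*

*Proof.* Take $M\ge\max_K(f^2+2\sigma^2\pi^2+2)$ and $\gamma=2\sigma^2\eta^2/M$. With $s=t+\rho^2\tau$, put
$$\psi(t,z)=e^{Mt}s^{-\gamma/2}\exp\Big(-\frac{(z-k)^2}{Ms}\Big).$$
Differentiation gives $\mathcal L^\pi\psi\le\psi_t$ for $|\pi|\ge\eta$. Kill the chain at its first control of modulus below $\eta$. Then $\psi(j\Delta,J_j)$, set to zero after killing, is a supermartingale up to a total error $o(1)$. Its initial value is at most $C\tau^{-\gamma/2}$, and its final value on the stated event is at least $c(\rho^2\tau)^{-\gamma/2}$. $\square$

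## 6 References

1. Armstrong, S.N. and Zeitouni, O., Local asymptotics for controlled martingales, *Annals Applied Probability* 26, 1467–1494, 2016.

2. Barles, G. and Jakobsen, E.R., On the convergence rate of approximation schemes for Hamilton–Jacobi–Bellman equations, *Math. Modelling Numerical Analysis* 36, 33–54, 2002.

3. Bäuerle, N. and Ott, J., Markov decision processes with average-value-at-risk criteria, *Math. Methods Operations Research* 74, 361–379, 2011.

4. Bian, B., Miao, S. and Zheng, H., Smooth value functions for a class of nonsmooth utility maximization problems, *SIAM J. Financial Math.* 2, 727–747, 2011.

5. Crandall, M.G. and Majda, A., Monotone difference approximations for scalar conservation laws, *Math. Computation* 34, 1–21, 1980.

6. Dang, D.-M. and Zhou, H., Monotone 2D integration scheme for mean-CVaR optimization via Fourier-trained transition kernels, arXiv:2603.26291, 2026.

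7. Fleming, W.H. and Soner, H.M., *Controlled Markov Processes and Viscosity Solutions*, Springer, 2006.

8. Gurel-Gurevich, O., Peres, Y. and Zeitouni, O., Localization for controlled random walks and martingales, *Electronic Communications Probability* 19, 2014.

9. Hu, A., Pesenti, S.M. and Shi, X., Dynamic portfolio optimization under CVaR constraints, arXiv:2608.20179, 2026.

10. Krylov, N.V., On the rate of convergence of finite-difference approximations for Bellman's equations, *St. Petersburg Math. J.* 9, 639–650, 1997.

11. Li, J. and Xu, M., Optimal dynamic portfolio with mean-CVaR criterion, *Risks* 1, 119–147, 2013.

12. Miller, C.W. and Yang, I., Optimal control of conditional value-at-risk in continuous time, *SIAM J. Control Optim.* 55, 856–884, 2017.

13. Pooley, D.M., Vetzal, K.R. and Forsyth, P.A., Convergence remedies for non-smooth payoffs in option pricing, *J. Computational Finance* 6, 25–40, 2003.

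14. Rockafellar, R.T. and Uryasev, S., Conditional value-at-risk for general loss distributions, *J. Banking Finance* 26, 1443–1471, 2002.

15. Wei, P. and Xu, Z.Q., Dynamic growth-optimum portfolio choice under risk control, arXiv:2112.14451, 2021.

16. Zheng, H., Efficient frontier of utility and CVaR, *Math. Methods Operations Research* 70, 129–148, 2009. We refer throughout to the preprint version, *Efficient Frontier of Utility and Conditional VaR*.
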